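# MONOTONICITY THRESHOLD AND FAILURE OF HAGER–ZHANG AND RELATED PROJECTION SCHEMES ON UNNORMALIZED COMPRESSED SENSING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods, among them the two Hager–Zhang (HZ) schemes of Waziri, Ahmed, Halilu and Sabi'u, are applied to $\ell_1$-regularized least squares through the equation $\min\{x,Bx+D\}=0$. The justification is that this equation is monotone for every sensing matrix $H$. We show that this is false and give the exact condition, which holds if $\|H\|\le\sqrt2$ and fails if $\|H\|>2$. We then prove that the methods themselves can fail. Consider $l\times n$ standard Gaussian matrices with $l/n\to\delta\in(0,1)$, a sparse signal and the usual starting point. With probability tending to one, more than any fixed power of $n$ iterations are needed to reduce the residual to half the regularization parameter. This holds for the negative residual direction, for safeguarded conjugate gradient directions with nonnegative parameters, and for the first HZ scheme. For matrices with orthonormal rows and data satisfying a sign condition, both HZ schemes diverge geometrically from the origin once the objective is multiplied by a large constant. Finally, a change of inner product, with the projection onto the orthant omitted, restores linear convergence for every $H$.

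**Mathematics Subject Classification.** 90C30, 65K05, 90C33, 90C60, 94A12.

**Keywords.** Monotone equations, projection method, Hager–Zhang direction, compressed sensing, divergence.

## 1. Introduction

Many tasks in signal and image processing call for a sparse solution of an underdetermined linear system. The standard model is
$$\min_{w\in\mathbf R^n}\ \tfrac12\|Hw-q\|^2+\varpi\|w\|_1, \tag{1.1}$$
where $H\in\mathbf R^{l\times n}$, $q\in\mathbf R^l$ and $\varpi>0$. By splitting $w=u-v$ with $u,v\ge0$, Figueiredo *et al.* [3] turned (1.1) into a quadratic program in $x=(u,v)$. Let $J=[I,\,-I]$, let $e$ be the vector of ones, and put
$$B=J^TH^THJ,\qquad D=\varpi e-J^TH^Tq .$$
Xiao *et al.* [15] wrote the optimality conditions of that program as
$$g(x):=\min\{x,Bx+D\}=0,\qquad x\in\mathbf R^{2n}_+ . \tag{1.2}$$
Following [15], the mapping $g$ is commonly stated to be monotone, that is,
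$$(g(x)-g(x'))^T(x-x')\ge0\quad\text{for all }x,x'\in\mathbf R^{2n}. \tag{1.3}$$

This statement has made (1.1) a standard application of the hyperplane projection method of Solodov and Svaiter [11] and of its constrained form [13]. By combining that method with the HZ direction [4,5], Xiao and Zhu [16] obtained a conjugate gradient (CG) solver for sparse recovery. Liu and Li [8] developed a related scheme. By studying condition numbers of the direction matrices, Waziri *et al.* [14] derived two new choices of the HZ parameter. They invoked (1.3) to apply both schemes to (1.2), and described an experiment in which $H$ has standard Gaussian entries. Monotonicity is still stated without a restriction on $H$ in recent work [6], although the experiments there use orthonormal rows.

However, (1.3) can fail when $n=l=1$. For $H=3$, $q=0$ and $\varpi=1$ we have $g(0,0)=(0,0)$ and $g(2,1)=(2,-8)$, so the left side of (1.3) equals $-4$. This raises two questions:

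(i) For which matrices is (1.2) monotone?

(ii) When it is not, do the methods still work, or do they fail together with their convergence proofs?

We answer them as follows, keeping $\varpi$ fixed during each run.

- Theorem 2.3 gives a necessary and sufficient condition for (1.3). It holds when $\|H\|\le\sqrt2$. For any larger norm there is an instance whose solution repels the iterates, for suitable bounded descent directions and a small line search constant (Theorem 3.3).
- Theorem 4.4, our main result, gives a superpolynomial iteration lower bound on typical Gaussian instances. It covers every sampling ratio in $(0,1)$ and a class of directions that includes the first scheme of [14].
- Theorem 4.6 shows that both schemes of [14], with their published parameters, diverge from the origin on rescaled problems with orthonormal rows that satisfy a sign condition.
- Theorem 5.2 gives a modification that converges linearly for every $H$.

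Two effects produce the lower bound. The minimum in (1.2) hides large positive entries of $Bx+D$, so the line search accepts steps that are far too long. In addition, $e^Tx_k$ can fall by only a bounded amount per iteration, so the damage cannot be undone quickly.

The closest earlier results are positive ones. Zhao and Li [18] proved that natural residuals of cocoercive mappings are monotone under a bound on the scaling, which corresponds to $\|H\|\le\sqrt2$ here. The inequality used in Section 5 is the two-point form of one due to He [7]; see also [12]. We know of no earlier exact criterion for (1.2), and of no earlier divergence result or average-case lower bound for these methods on it.

Section 2 describes the methods and determines the monotonicity threshold. Sections 3 and 4 contain the convergence and divergence results. Section 5 presents the modified method, and Section 6 concludes.

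## 2. Preliminaries and the methods under study

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $G=H^TH$ and $F(x)=Bx+D$. The set $X^*$ of zeros of $g$ is nonempty, since (1.1) has a solution. For a vector $p$ we write $p_\pm=\max\{\pm p,0\}$, and for $p\in\mathbf R^n$ we put $[p]=(p_+,p_-)\in\mathbf R^{2n}_+$. Then
$$J[p]=p,\qquad J^Tp=[p]-[-p],\qquad \|[p]\|=\|p\|,\qquad \|[p]-[p']\|\le\|p-p'\|,$$
and $x\ge[Jx]$ whenever $x\ge0$. We measure the disagreement in sign between two vectors by
$$\mathcal C(p,p'):=[p]^T[-p']=\sum_{i}(p_ip_i')_- .$$
Since $\min\{0,Bx\}=-[-GJx]$, we have
$$\|g(x)+[-GJx]\|\le\|x\|+\|D\|\qquad\text{for all }x\in\mathbf R^{2n}. \tag{2.1}$$

### 2.1. The projection method and the two HZ schemes

We write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. The following framework uses the line search of [17].

**Algorithm 1: Projection method.**

**Input:** $x_0\ge0$, $\bar\sigma,\gamma\in(0,1)$, $\eta>0$, $\Lambda\in(0,2)$. Set $k=0$.

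**Step 1:** If $g_k=0$, stop. Otherwise choose a direction $d_k\neq0$.

**Step 2:** Put $z_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{\bar\sigma\gamma^i:i\ge0\}$ with
$$-g(x_k+td_k)^Td_k\ge\eta t\|d_k\|^2. \tag{2.2}$$

**Step 3:** Put
$$\lambda_k=\Lambda\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2},\qquad x_{k+1}=(x_k-\lambda_kg(z_k))_+ .$$
Increase $k$ by one and return to Step 1.

The HZ directions of [14] are $d_0=-g_0$ and
$$d_k=-g_k+\beta_ks_{k-1},\qquad \beta_k=\frac{g_k^T\tilde y_{k-1}}{s_{k-1}^T\tilde y_{k-1}}-\theta_k\frac{\|\tilde y_{k-1}\|^2\,g_k^Ts_{k-1}}{(s_{k-1}^T\tilde y_{k-1})^2}, \tag{2.3}$$
where $\tilde y_{k-1}=g_k-g_{k-1}+cs_{k-1}$. Let $\rho_k$ be the cosine of the angle between $s_{k-1}$ and $\tilde y_{k-1}$. With the parameters of [14, Section 4], both schemes use $\bar\sigma=0.6$, $\gamma=0.48$ and $\Lambda=1.9$. Their remaining parameters are:

- **Scheme 1** (NIHZPM): $\theta_k=\max\{2\rho_k^2,\,1.2\}$, $c=1$, $\eta=10^{-2}$.
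- **Scheme 2** (NEHZPM): $\theta_k=\max\{\rho_k,\,0.28\}$, $c=10^{-3}$, $\eta=10^{-7}$.

Convergence proofs for Algorithm 1 usually rest on the following property.

**Assumption 2.1.** *There are $\Phi,C>0$ such that $g_k^Td_k\le-\Phi\|g_k\|^2$ and $\|d_k\|\le C\|g_k\|$ for all $k$.*

The next lemma needs neither this assumption nor monotonicity.

**Lemma 2.2.** *Every completed iteration of Algorithm 1 satisfies*
$$\|x_k-z_k\|\le\|g(z_k)\|/\eta,\qquad 0<\lambda_k\le\Lambda/\eta. \tag{2.4}$$
*Moreover, with $w=-\lambda_kGJz_k$,*
$$\|s_k-[w]\|\le\lambda_k(\|z_k\|+\|D\|), \tag{2.5}$$
$$-\lambda_k\|w\|\|z_k\|\le[-w]^Ts_k\le\lambda_k\|w\|\|(z_k)_-\|+\tfrac14\lambda_k^2\|D\|^2. \tag{2.6}$$

*Proof.* We drop the index $k$. By (2.2), $0<\eta\|x-z\|^2\le g(z)^T(x-z)$. The Cauchy–Schwarz inequality then gives (2.4).

The point $x+[w]$ is nonnegative, and projection onto the orthant is nonexpansive. Hence $\|s-[w]\|\le\|\lambda g(z)+[w]\|$, and (2.1) gives (2.5).

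Finally, $s=\max\{-x,-\lambda g(z)\}$, so
$$-\lambda z\le s\le\lambda z_-+\lambda(Bz+D)_- .$$
Take inner products with $[-w]=\lambda(Bz)_+\ge0$, and use $a_+(a+b)_-\le b^2/4$ in each coordinate. This proves (2.6). □

### 2.2. The monotonicity threshold

For $T\subset\{1,\dots,n\}$, let $H_T$ consist of the columns of $H$ indexed by $T$. Define
$$\chi_T=\max\big\{2\|H^Ty\|^2-\|H_T^Ty\|^2:\ y\in\operatorname{range}H_T,\ \|y\|\le1\big\},\qquad \chi(H)=\max_T\chi_T .$$

**Theorem 2.3.** *For any $q$ and any $\varpi>0$, the mapping $g$ is monotone on $\mathbf R^{2n}$ if and only if $\chi(H)\le4$. Moreover, $\|H\|^2\le\chi(H)\le2\|H\|^2$. Thus $g$ is monotone if $\|H\|\le\sqrt2$, and it is not monotone if $\|H\|>2$.*

*Proof.* The upper bound on $\chi(H)$ is immediate. The lower bound follows by taking $T=\{1,\dots,n\}$.

For $S\subset\{1,\dots,2n\}$, let $E_S$ be the matrix with the rows of $B$ on $S$ and the rows of $I$ off $S$. Put $K=HJ$. For $a\in\mathbf R^{2n}$ and $y=K_Sa_S$,
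$$a^TE_Sa=\|y\|^2+y^TK_{S^c}a_{S^c}+\|a_{S^c}\|^2 .$$
The minimum over $a_{S^c}$ is $\|y\|^2-\frac14\|K_{S^c}^Ty\|^2$. Let $T$ be the set of $i\le n$ for which $S$ contains $i$ or $n+i$. Then $y$ runs through the range of $H_T$, and
$$\|K_{S^c}^Ty\|^2=2\|H^Ty\|^2-\|K_S^Ty\|^2\le2\|H^Ty\|^2-\|H_T^Ty\|^2 .$$
Call $S$ *simple* if it contains no pair $\{i,n+i\}$. In that case equality holds. Therefore
$$\chi_T\le4\ \Longrightarrow\ a^TE_Sa\ge0\text{ for all }a,\quad\text{with equivalence if $S$ is simple.} \tag{2.7}$$
Along any segment, $g$ is continuous and piecewise affine, and each piece is governed by some $E_S$. So $\chi(H)\le4$ implies (1.3).

Conversely, let $T$ be a minimal set with $\chi_T>4$. Put $p(w)=H^T(Hw-q)$ and $\varphi_i(w)=w_i-2p_i(w)$. No $\varphi_i$ with $i\in T$ vanishes identically. Otherwise column $i$ would have squared norm $\frac12$ and be orthogonal to all other columns. This would give $\chi_T=\max\{\frac12,\chi_{T\setminus\{i\}}\}$, contrary to minimality.

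Fix $w$ with $\varphi_i(w)\ne0$ for all $i\in T$, and let $x=(v+w,v)$. The entries $i$ and $n+i$ of $x-F(x)$ are
$$v_i-\varpi+p_i(w)+\varphi_i(w)\qquad\text{and}\qquad v_i-\varpi+p_i(w).$$
Choose $v_i$ so that these numbers have strictly opposite signs if $i\in T$, and are both negative if $i\notin T$. Near this $x$, the mapping $g$ is affine with matrix $E_S$, where $S$ is simple and corresponds to $T$. By (2.7), $g$ is not monotone. □

**Remark 2.4.** Columns of unit length give $\|H\|^2\ge n/l$. Under this common normalization, (1.2) is therefore never monotone when $n>4l$.

## 3. Convergence results of the methods

We first record what the standard argument [11,13] gives below the threshold. We state it for a general inner product because Section 5 uses it again.

**Lemma 3.1.** *Suppose $g$ is monotone and $L$-Lipschitz for an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. Use this inner product throughout Algorithm 1, (2.3) and Assumption 2.1. If it is not the Euclidean one, omit $(\cdot)_+$ in Step 3. Under Assumption 2.1, for all $x^*\in X^*$,*
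$$|x_{k+1}-x^*|^2\le|x_k-x^*|^2-\kappa|g_k|^2,\qquad \kappa=\Lambda(2-\Lambda)\Big(\frac{\eta\,\underline t^2\Phi^2}{1+LC}\Big)^2, \tag{3.1}$$
*where $\underline t=\min\{\bar\sigma,\gamma\Phi/((L+\eta)C^2)\}$. The iterates stop at a point of $X^*$ or converge R-linearly to one. Both HZ schemes satisfy Assumption 2.1.*

*Proof.* We have $-\langle g(x_k+td_k),d_k\rangle\ge\Phi|g_k|^2-Lt|d_k|^2$, so $t_k\ge\underline t$. Since $|d_k|\ge\Phi|g_k|$, it follows that
$$\langle g(z_k),x_k-z_k\rangle\ge\eta\,\underline t^2\Phi^2|g_k|^2,\qquad |g(z_k)|\le(1+LC)|g_k| .$$
Monotonicity gives $\langle g(z_k),x_k-x^*\rangle\ge\langle g(z_k),x_k-z_k\rangle$. Hence
$$|x_{k+1}-x^*|^2\le|x_k-x^*|^2-\Lambda(2-\Lambda)\frac{\langle g(z_k),x_k-z_k\rangle^2}{|g(z_k)|^2},$$
which proves (3.1). In particular, $g_k\to0$.

Since $g$ is piecewise affine, Robinson's theorem [10] provides $r,\kappa'>0$ such that $\operatorname{dist}(x,X^*)\le\kappa'|g(x)|$ whenever $|g(x)|\le r$. By (3.1), $\operatorname{dist}(x_k,X^*)$ eventually decreases geometrically, and $|x_j-x_k|\le2\operatorname{dist}(x_k,X^*)$ for $j\ge k$. This proves R-linear convergence.

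For the HZ schemes we argue by induction. Inequality (3.1) gives $s_{k-1}\neq0$. Also $\langle s_{k-1},\tilde y_{k-1}\rangle\ge c|s_{k-1}|^2$ and $|\tilde y_{k-1}|\le(L+c)|s_{k-1}|$. As $\theta_k\le2$, we may take
$$C=1+(L+c)/c+2(L+c)^2/c^2 .$$
The HZ inequality $\langle g_k,d_k\rangle\le-(1-\frac1{4\theta_k})|g_k|^2$ (see [5] and [14, Lemma 2.7]) allows $\Phi=0.1$. □

The mapping $g$ is always $(1+\|B\|)$-Lipschitz. Theorem 2.3 and Lemma 3.1 therefore give the following result.

**Corollary 3.2.** *If $\chi(H)\le4$, then Algorithm 1 converges R-linearly to a solution under Assumption 2.1, and so do both HZ schemes.*

We next show that the sufficient bound $\|H\|\le\sqrt2$ cannot be raised. Call $x^*$ *nondegenerate* if $X^*=\{x^*\}$ and all entries of $x^*+F(x^*)$ are positive.

**Theorem 3.3.** *Let $x^*$ be nondegenerate, let $T$ be the support of $Jx^*$, and suppose $\chi_T>4$. For all sufficiently small $\eta$ there is a direction rule satisfying Assumption 2.1 such that*
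$$\|x_{k+1}-x^*\|\ge2\|x_k-x^*\|$$
*whenever $x_k\ne x^*$ is close enough to $x^*$. In particular, no infinite run with this rule converges to $x^*$. Such instances exist with any prescribed value of $\|H\|>\sqrt2$.*

*Proof.* The support $S$ of $x^*$ is simple, because $F_i+F_{n+i}=2\varpi>0$. Near $x^*$ we have $g(x)=E(x-x^*)$ with $E=E_S$. The matrix $E$ is nonsingular, as $x^*$ is an isolated zero. By (2.7), there is a unit vector $a$ with $a^TEa=-\nu<0$. Here $(Ea)_S\neq0$, since otherwise $a^TEa=\|a_{S^c}\|^2$.

Let $\eta<\nu$. At a point $x$ with $g=g(x)\ne0$, take
$$d=-g\pm R\|g\|a,$$
with the sign chosen so that $\pm a^Tg\le0$. Assumption 2.1 holds with $\Phi=1$ and $C=R+1$.

Suppose $x$ and $z=x+\bar\sigma d$ lie in the affine region. As $R\to\infty$, uniformly in $x$,
$$\frac{d}{R\|g\|}=\pm a+o(1),\qquad \frac{g(z)}{R\|g\|}=\pm\bar\sigma Ea+o(1).$$
Thus $-g(z)^Td/(\bar\sigma\|d\|^2)\to\nu>\eta$, so the first trial step is accepted, and $\lambda\to\Lambda\nu/\|Ea\|^2$. Since $\|x-x^*\|\le\|E^{-1}\|\|g\|$, we can fix $R$ so that $\lambda\|g(z)_S\|\ge3\|x-x^*\|$. For $x$ close to $x^*$, the point $z$ does lie in the affine region and the projection is inactive on $S$. This proves the inequality.

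For the last claim take $l=1$, $H=(h_1,\dots,h_n)$ with $h_1>h_2=\dots=h_n>0$, and $0<\varpi<h_1q$. The solution is nondegenerate with $T=\{1\}$, and $\chi_T=2\|H\|^2-h_1^2$. For fixed $\|H\|^2>2$, we can make $h_1$ as small as we wish by increasing $n$. □

The next bound holds on both sides of the threshold and for arbitrary directions.

**Theorem 3.4.** *Let $H\bar w=q$ and $0<\varepsilon<1$. Run Algorithm 1 with any directions. If $\|g(x_k)\|\le\varepsilon\varpi$ or $\|g(z_k)\|\le\varepsilon\varpi$, then for every $j\le k$,*
$$e^Tx_j\le\frac{(1+\varepsilon)\|\bar w\|_1+4n\varepsilon\varpi}{1-\varepsilon}+\frac{2n\varpi}{\eta}\big(\Lambda(k-j)+1\big). \tag{3.2}$$

*Proof.* Since $Je=0$, every $z$ satisfies $e^Tg(z)\le e^TF(z)=2n\varpi$. By Step 3 and (2.4),
$$e^Tx_{i+1}\ge e^Tx_i-2n\varpi\Lambda/\eta . \tag{3.3}$$

Now let $x\in\mathbf R^{2n}$ satisfy $\|g(x)\|\le\varepsilon\varpi$, and write $F=F(x)$. All entries of $x$ and $F$ are at least $-\varepsilon\varpi$. As $F_i+F_{n+i}=2\varpi$, every entry satisfies $|F_i-\varepsilon\varpi|\le2\varpi$. If $x_i>\varepsilon\varpi$, then $F_i\le\varepsilon\varpi$, and otherwise $|x_i|\le\varepsilon\varpi$. In both cases $x_i(F_i-\varepsilon\varpi)\le2\varepsilon\varpi^2$. Therefore
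$$(x-[\bar w])^TF\le\varepsilon\varpi\,e^Tx+4n\varepsilon\varpi^2+\varepsilon\varpi\|\bar w\|_1 .$$
The left side equals $\|HJx-q\|^2+\varpi(e^Tx-\|\bar w\|_1)$. Hence $e^Tx$ is at most the first term on the right of (3.2).

Apply this to $x_k$ or $z_k$. In the second case, (2.4) gives $e^Tx_k\le e^Tz_k+2n\varpi/\eta$. Summing (3.3) from $j$ to $k-1$ completes the proof. □

**Remark 3.5.** Fix $H,q,x_0$ and the parameters of Algorithm 1. Suppose that $e^Tx_0>\|\bar w\|_1$, and fix a small $\varepsilon$. By (3.2), every direction rule needs $\Omega(1/\varpi)$ iterations to reach residual $\varepsilon\varpi$ as $\varpi\to0$. Accelerated gradient methods with regularization need $O(\varpi^{-1/2}\log(1/\varpi))$ iterations [9]. No choice of the HZ parameter closes this gap, even when $g$ is monotone.

## 4. Divergence results of the methods

### 4.1. Gaussian sensing matrices

We consider the usual random model of sparse signal reconstruction and put $b=H^Tq$.

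**Assumption 4.1.** *As $n\to\infty$, $l/n\to\delta\in(0,1)$. The entries of $H$ are independent $N(0,1)$ variables, and $q=H\hat w+\omega$. The signal $\hat w\neq0$ is deterministic and has at most $(n-l)/2$ nonzero entries. The noise $\omega\sim N(0,\sigma_n^2I)$, with $\sigma_n\ge0$, is independent of $H$. Finally, $0<\varpi\le\|b\|_\infty$ and $x_0=[b]$.*

The bound on $\varpi$ is harmless, since for larger $\varpi$ the solution of (1.1) is zero.

**Assumption 4.2.** *We have $d_0=-g_0$, and one of the following holds for $k\ge1$. All constants, including the parameters of Algorithm 1, are independent of $n$.*

(a) *$d_k=-\tau_kg_k+\beta_ks_{k-1}+\beta_k'd_{k-1}$, where*
$$C_0^{-1}\le\tau_k\le C_0,\qquad\beta_k,\beta'_k\ge0,\qquad \beta_k\|s_{k-1}\|+\beta_k'\|d_{k-1}\|\le C_0\|g_k\| .$$

(b) *$d_k$ is given by (2.3), with $c\ge0$ and $1<\theta_{\min}\le\theta_k\le\theta_{\max}$.*

Case (a) contains $d_k=-g_k$, safeguarded spectral directions, and safeguarded CG directions with nonnegative parameters. Case (b) contains Scheme 1 and the original HZ value $\theta_k=2$.

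In this subsection, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $n$. "With high probability" means with probability tending to one. For a polynomial $f$, let $|f|$ be the Euclidean norm of its coefficients. Put
$$\mathcal K_m=\{f(G/n)b:\deg f\le m\}.$$

**Lemma 4.3.** *Let Assumption 4.1 hold and fix $m$. With high probability:*

(i) *$\|Gw\|\asymp n\|w\|$ for all $w$ in the range of $H^T$;*

(ii) *$\|f(G/n)b\|\asymp|f|\,\|b\|$ for all $f$ of degree at most $m+1$;*

(iii) *$\mathcal C(w,Gw)\gtrsim n\|w\|^2$ for all $w\in\mathcal K_m$.*

*Proof.* Let $\mathcal O$ be the complement of the support of $\hat w$, and put $n'=|\mathcal O|\ge(n+l)/2$. The singular values of an $l\times n'$ standard Gaussian matrix lie between $\sqrt{n'}-\sqrt l-t$ and $\sqrt{n'}+\sqrt l+t$, except with probability at most $2e^{-t^2/2}$ [2]. So all singular values of $H$ and $H_{\mathcal O}$ are $\asymp\sqrt n$ with high probability. This gives (i), and also
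$$\|w_{\mathcal O}\|\asymp\|w\|\qquad\text{for all }w\in\operatorname{range}H^T. \tag{4.1}$$

(ii) Put $A=HH^T$. The empirical spectral distribution of $A/n$ converges to the Marchenko–Pastur law, which has a positive density on an open interval [1]. Choose $m+2$ disjoint closed subintervals $I_j$ of positive length. With high probability, each contains $\asymp l$ eigenvalues of $A/n$.

We can write $H=A^{1/2}V^T$, where $V$ is independent of $A$ and uniformly distributed among $n\times l$ matrices with orthonormal columns. Given $A$, and in an eigenbasis of $A$, the vector $q$ therefore has the law of
$$\|\hat w\|A^{1/2}\xi/\|\tilde\xi\|+\sigma_n\xi' .$$
Here $\tilde\xi\in\mathbf R^n$ and $\xi'\in\mathbf R^l$ are independent standard Gaussian vectors, and $\xi$ consists of the first $l$ entries of $\tilde\xi$.

Replacing $\|\tilde\xi\|$ by $\sqrt n$ changes this vector by $o(\sqrt l\,\|\hat w\|)$ in probability. The resulting entries are independent centered Gaussians with variances $\asymp\|\hat w\|^2+\sigma_n^2$. Hence, with high probability, the spectral component of $q$ belonging to each $I_j$ has norm $\asymp\|q\|$.

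A nonzero polynomial of degree at most $m+1$ cannot have a root in every $I_j$. By compactness,
$$\max_j\min_{t\in I_j}|f(t)|\gtrsim|f| .$$
Thus $\|f(A/n)q\|\asymp|f|\|q\|$. Since $f(G/n)b=H^Tf(A/n)q$, we obtain (ii).

(iii) Let $w=f(G/n)b\ne0$ with $\deg f\le m$. A product of nonzero polynomials is nonzero, so compactness gives $|(t-\alpha)f|\gtrsim|f|$ uniformly in $\alpha\in\mathbf R$. Put $p=w_{\mathcal O}$ and $p'=(Gw)_{\mathcal O}/n$. By (ii) and (4.1),
$$\|p\|\asymp\|p'\|\asymp\|w\|,\qquad\|p'-\alpha p\|\gtrsim\|w\|\quad\text{for all }\alpha .$$
The cosine of the angle between $p$ and $p'$ is therefore at most a constant $r_0<1$.

Both vectors lie in
$$\mathcal V=\{H_{\mathcal O}^Tf(A/n)q:\deg f\le m+1\}.$$
Multiplying $H_{\mathcal O}$ on the right by an orthogonal matrix preserves its law and leaves $A$ and $q$ unchanged. Given its dimension $j\le m+2$, the space $\mathcal V$ is thus distributed as the range of an $n'\times j$ standard Gaussian matrix $Z$.

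We have $Z^TZ/n'\to I$ in probability. By the uniform law of large numbers on the unit sphere of $\mathbf R^j$,
$$\sup_{\|a\|=\|a'\|=1}\big|\mathcal C(Za,Za')/n'-\psi(a^Ta')\big|\to0$$
in probability. Here $\psi(r)=\mathbf E(XY)_-$ for standard Gaussians $X,Y$ with correlation $r$. The function $\psi$ is continuous and positive on $[-1,1)$. Consequently $\mathcal C(w,Gw)\ge n\,\mathcal C(p,p')\gtrsim n\|w\|^2$. □

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and fix an integer $N\ge3$. With high probability, the first $N$ iterations of Algorithm 1 are well defined and*
$$\|x_k\|\asymp n^k\|x_0\|,\qquad k=0,\dots,N. \tag{4.2}$$
*Moreover, no iterate $x_k$ or trial point $z_k$ with $k\le n^{N-2}$ has residual norm at most $\varpi/2$. This remains true whatever directions are used after the first $N$ iterations.*

*Proof.* We work on the event of Lemma 4.3 with $m=2N$. Note that $\|D\|\le3\sqrt n\|b\|$. We write $a\approx a'$ for $\|a-a'\|=o(\|a'\|)$. We say that $w$ has *full degree* $j$ if $w=f(G/n)b$, where $f$ has degree $j$ and its leading coefficient has modulus $\asymp\|w\|/\|b\|$.

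We prove the following statements by induction for $k\le N$.

- There is $w_k$ of full degree $2k$ such that $x_k\approx[w_k]$ and $\|w_k\|\asymp n^k\|b\|$.
- If $k\ge1$, then $s_{k-1}\approx[w_k]$. Also $d_{k-1}\approx\bar d_{k-1}$ for some $\bar d_{k-1}\ge0$ with $J\bar d_{k-1}\in\mathcal K_{2k-1}$.

For $k=0$ take $w_0=b$. Suppose the statements hold up to some $k<N$. By (2.1) and Lemma 4.3(i),
$$g_k\approx-[-Gw_k],\qquad\|g_k\|\asymp n\|w_k\| . \tag{4.3}$$

*The direction.* Suppose first that case (b) holds and $k\ge1$. Both $\|g_{k-1}\|$ and $\|s_{k-1}\|$ are $\asymp\|w_k\|$, so $\tilde y_{k-1}\approx g_k$. By Lemma 4.3(iii),
$$-g_k^Ts_{k-1}=\mathcal C(w_k,Gw_k)+o(n\|w_k\|^2)\asymp\|g_k\|\|s_{k-1}\| .$$
So (2.3) is well defined, and
$$\beta_k=(\theta_k-1+o(1))\frac{\|g_k\|^2}{-g_k^Ts_{k-1}}\asymp\frac{\|g_k\|}{\|s_{k-1}\|}.$$
Thus $d_k$ has the form (a) in both cases. For $k=0$ we set $\tau_0=1$ and omit the other two terms.

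It follows that $d_k\approx\bar d_k$, where
$$\bar d_k=\tau_k[-Gw_k]+\beta_k[w_k]+\beta'_k\bar d_{k-1}\ge0,\qquad\|\bar d_k\|\asymp n\|w_k\| .$$
The lower bound on $\|\bar d_k\|$ holds because all three terms are nonnegative. The vector $p=J\bar d_k$ differs from $-\tau_kGw_k$ by an element of $\mathcal K_{2k}$. By Lemma 4.3(ii), it has full degree $2k+1$ and $\|p\|\asymp n\|w_k\|$.

*The line search.* Put $z=x_k+\bar\sigma d_k$. Then $z\approx\bar\sigma\bar d_k$, and (2.1) gives
$$g(z)\approx-\bar\sigma[-Gp],\qquad\|g(z)\|\asymp n\|p\| .$$
Since $\bar d_k\ge[p]$, Lemma 4.3(iii) yields
$$-g(z)^Td_k\ge\bar\sigma\,\mathcal C(p,Gp)-o(n\|p\|^2)\gtrsim n\|p\|^2 .$$
The right side of (2.2) is only $O(\|p\|^2)$. Hence $t_k=\bar\sigma$ and $\lambda_k\asymp1/n$.

*The new iterate.* Put $w_{k+1}=-\lambda_k\bar\sigma Gp$. This vector has full degree $2k+2$ and norm $\asymp n\|w_k\|$. By (2.5), $s_k\approx[w_{k+1}]$, and therefore $x_{k+1}=x_k+s_k\approx[w_{k+1}]$. This completes the induction and proves (4.2).

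For $k<N$, the estimates above show that $\|g_k\|$ and $\|g(z_k)\|$ are $\gtrsim n\|b\|$. Both therefore exceed $\varpi/2$.

Suppose now that $x_k$ or $z_k$ has residual norm at most $\varpi/2$ for some $k\ge N$. The vector $\bar w=H^T(HH^T)^{-1}q$ satisfies $H\bar w=q$ and $G\bar w=b$, so $\|\bar w\|_1\lesssim\|b\|$. Theorem 3.4 with $\varepsilon=\frac12$ and $j=N$ gives
$$n^N\|b\|\lesssim\|x_N\|\le e^Tx_N\lesssim n\,k\,\|b\| .$$
Thus $k\gtrsim n^{N-1}$, which exceeds $n^{N-2}$ for large $n$. □

**Remark 4.5.** The case $k=1$ of (4.2) uses only $d_0=-g_0$, so it also applies to Scheme 2. Every solution has norm at most $\|\bar w\|_1\lesssim\|b\|$. The first iteration therefore multiplies the distance to $X^*$ by a factor of order $n$. Theorem 4.4 does not cover the later iterations of Scheme 2.

### 4.2. Rescaled matrices with orthonormal rows

We now show that both schemes can diverge to infinity. Let $Q\in\mathbf R^{l\times n}$ satisfy $QQ^T=I$, put $P=Q^TQ$, and fix $q_0\in\mathbf R^l$ and $\varpi_0>0$. The data
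$$H=\sqrt M\,Q,\qquad q=\sqrt M\,q_0,\qquad\varpi=M\varpi_0 \tag{4.4}$$
describe a single problem (1.1) with its objective multiplied by $M$. By Corollary 3.2, both schemes converge when $M\le2$. Define the soft threshold
$$w_0=\operatorname{sign}(Q^Tq_0)\,(|Q^Tq_0|-\varpi_0)_+ ,$$
with all operations taken entrywise.

**Theorem 4.6.** *Suppose $(w_0)_i(Pw_0)_i<0$ for at least one index $i$. Then there is $M_0$ such that the following holds for all $M\ge M_0$. Schemes 1 and 2, applied to (4.4) from $x_0=0$, are well defined at every iteration, and*
$$\|x_{k+1}\|\ge\frac M{10}\|x_k\|>0\qquad\text{for all }k\ge1 .$$
*The residuals $g_k$ and the signal estimates $Jx_k$ also tend to infinity in norm.*

*Proof.* Dividing $D$ and the iterates by a common positive number leaves $\theta_k,\beta_k,t_k,\lambda_k$ unchanged. We may thus assume $G=MP$ and $D=\varpi_0e-J^TQ^Tq_0$.

Put $w_k=-\lambda_{k-1}GJz_{k-1}$ and $S_k=\|w_k\|$ for $k\ge1$, so that $Pw_k=w_k$. We shall find $\Gamma\ge10$, independent of $M$ and $k$, such that $S_k>0$ and
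$$\|s_{k-1}-[w_k]\|,\ \|x_{k-1}\|\le\frac{\Gamma S_k}{M},\qquad \|g_{k-1}\|,\ \|D\|\le\Gamma S_k, \tag{4.5}$$
$$-2\le\frac{M\,[-w_k]^Ts_{k-1}}{S_k^2}\le\frac14 . \tag{4.6}$$

*The first iteration.* We have $d_0=[w_0]$. For $z=\bar\sigma[w_0]$, (2.1) gives $g(z)=-\bar\sigma M[-Pw_0]+O(1)$. Hence
$$-g(z)^Td_0=\bar\sigma M\,\mathcal C(w_0,Pw_0)+O(1).$$
By hypothesis $\mathcal C(w_0,Pw_0)>0$. So for large $M$ we have $t_0=\bar\sigma$, and both $M\lambda_0$ and $S_1$ lie between positive constants. Then (2.5) gives (4.5) for $k=1$ and a suitable $\Gamma$. The lower bound in (4.6) holds because $s_0=x_1\ge0$. The upper bound follows from (2.6), because $z_0\ge0$.

*The induction step.* Assume (4.5) and (4.6) for some $k\ge1$, and rescale so that $S_k=1$. From now on, the constants in $O(\cdot)$ depend only on $\Gamma$. Write $s=s_{k-1}$, $\tilde y=\tilde y_{k-1}$, $U=[w_k]$ and $V=[-w_k]$. The unit vectors $U,V$ have disjoint supports, and $BU=M(U-V)$.

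We use the following observation twice. If $x'=U+O(1/M)$ and $D'=O(1)$, then $g'=\min\{x',Bx'+D'\}$ satisfies
$$g'=-MV+O(1),\qquad g'^Ts=1-MV^Ts+O(1/M). \tag{4.7}$$
The first relation follows from (2.1). For the second, write $Bx'+D'=M(U-V)+\xi$ with $\xi=O(1)$. On the support of $U$,
$$U_i(MU_i+\xi_i)\ge U_i^2-\frac{\xi_i^2}{4(M-1)} .$$
Together with $g'\le x'$ and $x'=U+O(1/M)$, this gives $g'^TU=1+O(1/M)$. Also $g'^T(s-U)=-MV^Ts+O(1/M)$. This proves (4.7).

First apply (4.7) to $x_k=x_{k-1}+s$. By (4.6), the number $a=g_k^Ts$ satisfies
$$\tfrac34-O(1/M)\le a\le3+O(1/M).$$
Since $g_{k-1}\le x_{k-1}$ and $U\ge0$, (4.5) gives $g_{k-1}^Ts\le O(1/M)$. So $h=s^T\tilde y$ satisfies
$$a+c-O(1/M)\le h\le O(1).$$
In particular $h\ge0.7$, and $d_k$ is well defined.

As $\tilde y=-MV+O(1)$, we have $\rho_k=O(1/M)$. Thus $\theta_k=1.2$ in Scheme 1 and $\theta_k=0.28$ in Scheme 2. In Scheme 1, $h-\theta_ka\ge1-0.2a-O(1/M)$. In Scheme 2, $h-\theta_ka\ge0.72a-O(1/M)$. Both bounds exceed $\frac13$ for large $M$. By (2.3),
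$$\hat\beta:=\frac{\beta_k}{M^2}=\frac{h-\theta_ka}{h^2}+O(1/M).$$
Hence $\hat\beta$ is bounded below by a positive constant depending only on $\Gamma$, and
$$\hat\beta\le1.5,\qquad 0<\hat\beta a\le\frac1{4\theta_k}+O(1/M)\le0.895 . \tag{4.8}$$

Now let $z=x_k+\bar\sigma d_k$. Both $d_k/\beta_k$ and $z/(\bar\sigma\beta_k)$ equal $U+O(1/M)$. So (4.7) applies to $g'=g(z)/(\bar\sigma\beta_k)$, with $D'=D/(\bar\sigma\beta_k)$. Using (4.8), we obtain
$$\phi:=-\frac{g'^Td_k}{M^2}=\frac{g'^Tg_k-\beta_k\,g'^Ts}{M^2}=1-\hat\beta a+O(1/M)\ge0.1 .$$
At $t=\bar\sigma$, condition (2.2) reads $\phi\ge\eta\hat\beta(1+O(1/M))$. It holds because $\eta\le10^{-2}$. Therefore $z_k=z$, and
$$\lambda_k=\frac{\Lambda\phi}{\beta_k}(1+O(1/M)),\qquad S_{k+1}=\Lambda\bar\sigma\phi M(1+O(1/M))\ge0.11M .$$

It remains to check (4.5) and (4.6) for $k+1$. We have
$$\lambda_k\|z_k\|=\frac{S_{k+1}}M(1+O(1/M)),\qquad \lambda_k\big(\|(z_k)_-\|+\|D\|\big)=O\Big(\frac{S_{k+1}}{M^2}\Big).$$
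So (2.5) gives the first bound in (4.5), and (2.6) gives (4.6). The other bounds follow from $\|x_k\|=1+O(1/M)$, $\|g_k\|=M+O(1)$ and $\Gamma\ge10$.

The size of $M$ required in this step does not depend on $k$, so the induction is complete. Finally, $\|x_k\|$, $\|Jx_k\|$ and $\|g_k\|/M$ all equal $S_k(1+O(1/M))$, and $S_{k+1}\ge0.11MS_k$. This proves the theorem. □

**Example 4.7.** Let the rows of $Q\in\mathbf R^{2\times3}$ be an orthonormal basis of the plane orthogonal to $(1,1,4)$. Take $Q^Tq_0=(11,29,-10)$ and $\varpi_0=10$. Then $w_0=(1,19,0)$ and $(Pw_0)_1=-\frac19$. Thus both schemes diverge, for large $M$, on a problem with two measurements and three unknowns.

## 5. A modified method for compressed sensing

If an upper bound on $\|H\|$ is known, one can divide the objective in (1.1) by a constant and apply Corollary 3.2. We now give a remedy that needs no such bound. Put
$$\langle a,a'\rangle_W=a^T(I+B)a'=a^Ta'+(HJa)^T(HJa').$$
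The next lemma is the two-point form of He's inequality [7].

**Lemma 5.1.** *For every $H$, the mapping $g$ is monotone and $L$-Lipschitz for $\langle\cdot,\cdot\rangle_W$, with $L=1+2\|H\|^2$.*

*Proof.* Let $a=x-x'$ and $\Delta=g(x)-g(x')$. Each $\Delta_i$ lies between $a_i$ and $(Ba)_i$, so $(\Delta-a)^T(\Delta-Ba)\le0$. Therefore
$$\langle\Delta,a\rangle_W\ge\|\Delta\|^2+a^TBa\ge\|\Delta\|_W^2/L .$$
This gives monotonicity. The Cauchy–Schwarz inequality then gives $\|\Delta\|_W\le L\|a\|_W$. □

**Algorithm 2: Modified projection method.** Run Algorithm 1 with every inner product and norm, including those in (2.3) and in $\rho_k$, replaced by $\langle\cdot,\cdot\rangle_W$ and $\|\cdot\|_W$. In Step 3 put $x_{k+1}=x_k-\lambda_kg(z_k)$.

**Theorem 5.2.** *For all $H$, $q$, $\varpi>0$ and $x_0$, Algorithm 2 with either HZ scheme, or with $d_k=-g_k$, stops at a solution of (1.2) or converges R-linearly to one. For every $\epsilon>0$ and $x^*\in X^*$, it reaches $\|g_k\|\le\epsilon$ within*
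$$\|x_0-x^*\|_W^2/(\kappa\epsilon^2)$$
*iterations, where $1/\kappa$ is bounded by a polynomial in $\|H\|$. Apart from one initial product, each evaluation of $g$, together with the inner products that involve it, costs one product with $H$ and one with $H^T$.*

*Proof.* Convergence follows from Lemmas 3.1 and 5.1. The iteration bound follows by summing (3.1), since $\|g_k\|\le\|g_k\|_W$. The formulas for $\kappa$ and $C$ in Lemma 3.1 give the polynomial bound.

For the cost, store the image $HJa$ alongside each vector $a$ in use. Evaluating $g$ at a point with known image takes one product with $H^T$. Computing the image of the value takes one product with $H$. All other vectors are linear combinations of stored ones, and the stored images give every inner product. □

**Remark 5.3.** The iterates of Algorithm 2 may leave the orthant, but their limit lies in it. Under Assumption 4.1, with $\varpi=\tau\|b\|_\infty$ for a fixed $\tau\in(0,1]$, we have $\|b\|/\varpi\le\sqrt n/\tau$. With high probability, Algorithm 2 then reaches residual $\varpi/2$ in polynomially many iterations, on the same instances where Theorem 4.4 rules this out for Algorithm 1.

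## 6. Conclusion

The equation used to apply derivative-free projection methods to compressed sensing is monotone exactly when $\chi(H)\le4$, and the restriction affects the methods as well as their analysis. On standard Gaussian instances, the methods of Assumption 4.2 need superpolynomially many iterations with high probability. On the rescaled problems of Theorem 4.6, both HZ schemes of [14] diverge geometrically. Applications with $\|H\|\le\sqrt2$, including those with orthonormal rows, remain justified, and Algorithm 2 covers all matrices.

The Gaussian experiment in [14] uses Scheme 2 at a fixed dimension with a decreasing $\varpi$, so our theorems do not determine its outcome. It remains open whether the superpolynomial bound extends to Scheme 2, and whether the methods of Theorem 4.4 converge at all on those instances.
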